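# Imitation Learning under Dynamics Shift: A Minimax Optimal Oracle Inequality in the Target Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Imitation Learning when the demonstrations come from a source domain and the learned policy must act in a target domain with different dynamics. Liu et al. (2023) proposed that the error should depend only on the dynamics discrepancy met by the target-optimal policy $\pi^*$. They gave such a bound for a divergence in the *source* domain. We prove one for the *return in the target domain*, with no reward signal, and determine the minimax rate. Consider a maximum entropy expert, $S$ states and effective horizon $H$. From $N$ demonstrated transitions and $K$ reward-free target episodes, a polynomial-time algorithm attains normalized regret
$$\sqrt{2H\varepsilon^*}+\widetilde O\Big(\sqrt{HC^*S/\min\{N,K\}}\Big).$$
Here $\varepsilon^*$ is the average KL discrepancy along $\pi^*$, and $C^*$ measures how well the demonstrations cover $\pi^*$. The algorithm knows neither quantity, and the shift may be arbitrary away from $\pi^*$. At a fixed temperature, lower bounds match the dependence on $\varepsilon^*,H,C^*,S,N,K$ up to logarithms. We also show that estimating the discrepancy itself takes $\Omega(S^2/\log S)$ demonstrations. Adapting to a shift is therefore much easier than measuring it.

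## 1 Introduction

Demonstrations are often reused under dynamics other than those in which they were recorded. A road that the expert took may be closed, or a joint that it used may be broken. The learner must then find the best remaining behavior, although it never sees a reward.

Liu et al. (2023) addressed this problem with DYNAIL, which adds a KL penalty on the dynamics to adversarial occupancy matching. They also identified an attractive form of guarantee, which they called the *oracle property*: only the discrepancy along the target-optimal policy $\pi^*$ should matter. An obstacle that $\pi^*$ avoids should cost nothing, even if the expert usually passes through it.

Their Theorem 4.1 assumes exact discriminators and evaluates the learned policy in the source. Their Remark 4.1 makes an extension to the target conditional on a reward signal. The obstacle is that one source domain identifies the reward only up to shaping by an unknown potential, and this shaping changes the ranking of policies once the dynamics change. We ask whether the oracle property can hold for the target return without rewards, and how much data it requires.

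### 1.1 Main contributions

- (**Algorithm**) We give a linear program that certifies target return up to one unknown constant shared by all policies. We pair it with an exploration method guided by the demonstrations (Section 3).

- (**Oracle inequality**) The target regret is at most twice the total variation distance between the source and target occupancies of $\pi^*$, plus $\widetilde O(\sqrt{HC^*S/\min\{N,K\}})$ (Theorem 4.1). This holds at every sample size. The sample complexity is linear in $S$, although each unknown kernel has $S^2A$ entries when there are $A$ actions.

- (**Optimality**) The factor two cannot be lowered. The discrepancy, demonstration and interaction terms are each necessary (Theorem 4.2).

- (**Separation**) The DYNAIL objective can have constant target regret with exact discriminators and $\varepsilon^*=0$. Estimating its regularizer needs nearly $S^2$ demonstrations, as does correcting the reward state by state (Section 5).

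### 1.2 Related work

**Domain adaptation in IL.** Viano et al. (2021) bound the loss of maximum causal entropy Inverse RL by the largest $\ell_1$ distance between the two kernels. Schlaginhaufen & Kamgarpour (2024) bound single-expert transfer by a maximal principal angle, assuming that every policy visits every state. Both quantities are global and can be large when $\varepsilon^*=0$. Zhao et al. (2024) learn feasible reward sets under single-policy coverage and transfer them between similar domains. Their offline bound is quadratic in $S$ for unrestricted value functions. Hao et al. (2026) obtain finite-sample transfer after an anchor fixes the reward ambiguity. Goel et al. (2026) allow arbitrary shifts, using expert state trajectories from the target and a learner that may stop. We use no anchor, global similarity or target expert.

**Off-dynamics RL.** The KL correction, and the idea of restricting the shift only along $\pi^*$, appear in Eysenbach et al. (2021), where rewards are observed.

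**Techniques.** Recovering advantages from choice probabilities is classical (Hotz & Miller, 1993; Cao et al., 2021). So is protecting against the worst reward by a linear program (Syed et al., 2008). Single-policy coverage comes from offline RL (Rashidinejad et al., 2021; Li et al., 2024), and capped occupancies appear in Zhan et al. (2022) and Huang et al. (2023). Our exploration combines escape probabilities (Kearns & Singh, 2002) with a coverage-weighted counting argument (Xie et al., 2023). Exponential transforms of values are used for exploration by O'Donoghue (2021). The moment matching in Appendix A.6 follows Valiant & Valiant (2011) and Wu & Yang (2016).

## 2 Background and Problem Setting

### 2.1 Markov Decision Processes and flows

There are $S$ states, each with at most $A$ actions, where $A\ge2$. Write $x=(s,a)$. The initial distribution $d_0$ and discount $\gamma\in(0,1)$ are known, and $H=1/(1-\gamma)$. The source kernel $M'$, the target kernel $M$ and their shared reward $r(x)\in[0,1]$ are unknown.

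Let $P$ be a kernel, possibly substochastic. Write $PV(x)=\sum_{s'}P(s'|x)V(s')$ and $\mu P(s')=\sum_x\mu(x)P(s'|x)$. Also write $\mu(s)=\sum_a\mu(s,a)$, and $|\cdot|$ for the $\ell_1$ norm. The occupancy $\rho_\pi^P$ is the solution of
$$\rho(s,a)=\pi(a|s)\big[(1-\gamma)d_0(s)+\gamma\rho P(s)\big].$$
The normalized target return is $J(\pi)=\langle\rho_\pi^M,r\rangle\in[0,1]$. Let $\pi^*$ be a deterministic maximizer of $J$. The *regret* of $\widehat\pi$ is $J(\pi^*)-J(\widehat\pi)$.

A *flow* is the occupancy of an agent that is allowed to quit. The set of flows is
$$\mathcal F(P)=\{\mu\ge0:\ \mu(s)\le(1-\gamma)d_0(s)+\gamma\mu P(s)\text{ for all }s\}.$$
Every flow has $|\mu|\le1$. For $\mu\ge0$, put $\pi_\mu(a|s)=\mu(s,a)/\mu(s)$, with an arbitrary choice when $\mu(s)=0$.

### 2.2 Dynamics adaptation without rewards

We use the standard maximum causal entropy expert (Ziebart, 2010).

**Assumption 1.** *The expert $\pi_{\exp}$ is soft-optimal for $r$ in the source at a known temperature $\eta>0$. That is, for $c(x)=-\eta\log\pi_{\exp}(a|s)$ and some function $V$,*
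$$r(x)+c(x)=V(s)-\gamma M'V(x).\tag{1}$$

Then $V(s)=\eta\log\sum_a\exp\{(r+\gamma M'V)(s,a)/\eta\}$. Hence $0\le V\le H\kappa$, where $\kappa=1+\eta\log A$.

Let $\rho_{\exp}=\rho^{M'}_{\pi_{\exp}}$. The learner receives $N$ independent demonstrations $(x,s')$, with $x\sim\rho_{\exp}$ and $s'\sim M'(\cdot|x)$. It may also run $K$ target episodes. Each starts from $d_0$ and ends with probability $1-\gamma$ after each transition. The learner sees no rewards, cannot interact with the source, and cannot reset the target to a chosen state.

## 3 Our Algorithm

### 3.1 A certificate for the target return

For a source flow $\mu$ and a target flow $\rho$, define
$$F(\mu,\rho)=\underbrace{\langle\mu,c\rangle}_{\text{imitation}}+\underbrace{|(\mu-\rho)_+|}_{\text{discrepancy}}+\underbrace{\kappa(1-|\mu|)}_{\text{quitting}}.\tag{2}$$
The first term prices a source behavior, which need not be the expert's. The second measures how much of that behavior the target flow fails to reproduce.

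Let $v_0=(1-\gamma)\langle d_0,V\rangle$. Lemma A.1 shows that $v_0-F(\mu,\rho_\pi^M)\le J(\pi)$. The number $v_0$ is not identifiable, but it is the same for all policies. We therefore minimize an estimate of $F$.

### 3.2 Imitation with paired flows

Fix $\delta\in(0,1)$ and put
$$T=\min\{N,K\},\qquad L=\log\frac{32SAHNK}{\delta},\qquad \xi_C=15\sqrt{\frac{HCSL^3}{T}}.$$
The algorithm tries each coverage level in $\mathcal C=\{C\in\{1,2,4,\dots\}:\xi_C\le1/2\}$. If $\mathcal C$ is empty, it returns any policy. We write $\xi=\xi_C$ when $C$ is fixed.

**Estimating the source.** Let $n(x)$ and $n(s)$ count the demonstrations that start at $x$ and $s$. Let $\widehat M'$ be the empirical source kernel. Throughout, empirical kernels are arbitrary distributions at unobserved pairs. For $n(x)>0$, put $\widehat c(x)=\eta\log(n(s)/n(x))$. Let $\widehat F$ be (2) with $\widehat c$ in place of $c$.

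**Capping the flows.** Put $u(x)=2Cn(x)/N$ if this is at least $2\xi/(HS)$, and $u(x)=0$ otherwise. Define
$$\mathcal B=\Big\{\mu\ge0:\ \mu(x)=0\text{ if }u(x)=0,\quad\sum_{a:\,u(s,a)>0}\frac{\mu(s,a)}{u(s,a)}\le1\text{ for all }s\Big\}.$$
Decreasing a vector in $\mathcal B$, while keeping it nonnegative, leaves it in $\mathcal B$.

**Exploring the target.** Let $m_k(x)$ and $\widehat M_k$ be the counts and empirical target kernel before episode $k$ of the current level. With $\lambda=4HSL/\xi$, define
$$\beta_k(x)=\min\Big\{1,\frac{\lambda u(x)}{\max\{m_k(x),1\}}\Big\},\quad Q_k(\cdot|x)=(1-\beta_k(x))\widehat M_k(\cdot|x),\quad W_k(\mu)=H\langle\mu,\beta_k\rangle.$$
In the model $Q_k$, a visit to $x$ escapes to unknown territory with probability $\beta_k(x)$. The quantity $W_k(\mu)$ is the total probability of escape.

**Algorithm 1** Imitation with paired flows

1. For each $C\in\mathcal C$, starting with no target data:
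   - For $k=1,\dots,\lfloor K/|\mathcal C|\rfloor$, let $\mu_k$ maximize $W_k$ over $\mathcal F(Q_k)\cap\mathcal B$, and run $\pi_{\mu_k}$ for one episode.
   - Set $\widehat Q=Q_k$ for an index $k$ minimizing $W_k(\mu_k)$.
   - Minimize $\widehat F(\mu,\rho)$ over $\mu\in\mathcal F(\widehat M')\cap\mathcal B$ and $\rho\in\mathcal F(\widehat Q)\cap\mathcal B$. Call the minimum $\widehat F_C$, and set $\widehat\pi_C=\pi_\rho$ at a minimizer.
2. Return the policy $\widehat\pi=\widehat\pi_C$ with the smallest $\widehat F_C+5\kappa\xi_C$.

The algorithm solves at most $2K$ linear programs, each with $O(SA)$ variables and constraints.

## 4 Theoretical Analysis

**Definition 4.1.** *For a policy $\pi$, with the convention $0/0=0$, let*
$$\varepsilon(\pi)=\mathbb E_{x\sim\rho_\pi^M}\,\mathrm{KL}\big(M(\cdot|x)\,\|\,M'(\cdot|x)\big),\qquad \Delta(\pi)=\tfrac12|\rho_\pi^M-\rho_\pi^{M'}|,$$
$$C(\pi)=\max_x\frac{\max\{\rho_\pi^M(x),\rho_\pi^{M'}(x)\}}{\rho_{\exp}(x)}.$$

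The quantity $\varepsilon^*=\varepsilon(\pi^*)$ is that of Liu et al. (2023). We write $C^*=C(\pi^*)$.

**Theorem 4.1.** *Under Assumption 1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$J(\pi)-J(\widehat\pi)\le2\Delta(\pi)+500\,\kappa\sqrt{\frac{H\,C(\pi)\,S\,L^3}{\min\{N,K\}}}\tag{3}$$
*for all deterministic policies $\pi$ simultaneously. Moreover, $2\Delta(\pi)\le\sqrt{2H\varepsilon(\pi)}$.*

**Remark 4.1.** Taking $\pi=\pi^*$ gives the oracle property in the target. If $\varepsilon^*=0$, the regret tends to zero however badly the expert itself performs there. The benchmark is the unregularized optimum, so no entropy bias remains. The good event does not involve $r$, so (3) holds at once for every reward in $[0,1]$ that explains the expert.

**Remark 4.2.** Coverage in the source alone suffices up to constants. Inequality (3) remains true with $2\sqrt{2H\varepsilon(\pi)}$ in place of $2\Delta(\pi)$ and $2\max_x\rho_\pi^{M'}(x)/\rho_{\exp}(x)$ in place of $C(\pi)$. This ratio is always finite.

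For the converse, let $\mathfrak R$ be the minimax expected regret over instances with $S$ states and at most $A$ actions that satisfy Assumption 1, $\varepsilon^*\le\varepsilon$ and $C^*\le C$.

**Theorem 4.2.**

*(a) Let $S\ge3$, $H\ge3$, $C\ge8$, $A\ge CH$ and $\eta\le1/2$. For a universal constant $c_0>0$,*
$$\mathfrak R\ge c_0\max\left\{\min\{1,\sqrt{H\varepsilon}\},\ \min\Big\{1,\sqrt{\tfrac{HCS}{N}}\Big\},\ \eta\min\Big\{1,\sqrt{\tfrac{HCS}{K\log(CH)}}\Big\}\right\}.$$

*(b) Suppose that a learner satisfies $\limsup_{N,K\to\infty}\mathbb E[J(\pi^*)-J(\widehat\pi)]\le b\,\Delta(\pi^*)$ on every instance with $C^*<\infty$. Then $b\ge2$.*

In the range of part (a), at any fixed temperature, the two theorems give
$$\boxed{\ \mathfrak R=\widetilde\Theta\left(\min\left\{1,\ \sqrt{H\Big(\varepsilon+\frac{CS}{N}+\frac{CS}{K}\Big)}\right\}\right).}$$

**Remark 4.3.** The term in $N$ is also the minimax rate of offline RL with known rewards and no shift (Li et al., 2024). Once the discrepancy term is paid, the missing reward and the shift cost only logarithmic factors in demonstrations. The three lower bounds use $2$, $O(C)$ and $O(CH)$ actions respectively.

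All proofs are in Appendix A.

## 5 Comparison with Discrepancy Regularization

### 5.1 Exact discriminators

With exact discriminators, DYNAIL minimizes
$$\mathrm{KL}(\rho_\pi^M\,\|\,\rho_{\exp})+w\,\varepsilon(\pi)\tag{4}$$
for a weight $w\ge0$ (Liu et al., 2023, Equation 13). No analysis of this objective can give Theorem 4.1.

**Proposition 5.1.** *For every sufficiently small $\eta$, there is a four-state instance with $\gamma=1/2$, $\varepsilon^*=0$ and $C^*<\infty$ on which every minimizer of (4), for every $w\ge0$, has regret at least $1/10$.*

### 5.2 Estimated discrepancies

**Theorem 5.2.** *For every $\tau\in(0,1/100)$ there is $c_\tau>0$ with the following property. Let $S$ be large and even, $\gamma=1/2$, $A=2$ and $N\le c_\tau S^2/\log S$. There is a known target $M$, whose transitions do not depend on the action, such that:*

*(a) No test distinguishes instances where every policy has $\varepsilon(\pi)\le\tau$ from instances where every policy has $\varepsilon(\pi)\ge1$, with both error probabilities below $1/3$.*

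*(b) Every learner that computes $\widehat\pi(\cdot|s)$ from $M$ and the demonstrations starting at $s$ has expected regret at least $1/5$ on some instance with $\varepsilon^*\le\tau$, $\Delta(\pi^*)\le\tau$ and $C^*\le4$.*

Part (a) applies to every estimator, including classifiers that share parameters across states. On this target, part (b) covers planning with any corrected reward $\widehat r(s,a,s')$ computed from the demonstrations starting at $s$. Tabular DYNAIL is an example. On the instances of part (b), at a fixed temperature, Algorithm 1 reaches regret $3\tau$ with $\widetilde O(S/\tau^2)$ demonstrations and episodes.

The reason for the gap is that a single potential $V$ accounts for all the reward ambiguity in (1). It is enough to compare aggregate flows, whereas a local penalty solves a separate testing problem at every state-action pair.

## 6 Conclusion and future work

Demonstrations from one source domain suffice to compete with the best target policy, paying only for the shift that this policy meets. We have determined the optimal approximation factor and, up to logarithms at a fixed temperature, the minimax rate.

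The results concern finite MDPs, independent demonstrated transitions and a known temperature. The coverage $C^*$ can be very large for a nearly deterministic expert. Function approximation, and the exact interaction cost with few actions or vanishing temperature, remain open.

## References

H. Cao, S. Cohen, and L. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.

B. Eysenbach, S. Asawa, S. Chaudhari, S. Levine, and R. Salakhutdinov. Off-dynamics reinforcement learning: Training for transfer with domain classifiers. *ICLR*, 2021.

S. Goel, J. Pei, and J. Wang. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183, 2026.

G.-Y. Hao, L. van der Laan, A. Bibaut, and N. Kallus. Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834, 2026.

V. J. Hotz and R. Miller. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 1993.

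A. Huang, J. Chen, and N. Jiang. Reinforcement learning in low-rank MDPs with density features. *ICML*, 2023.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.

Z. Liu, L. Liu, B. Wu, L. Li, X. Wang, B. Yuan, and P. Zhao. Dynamics adapted imitation learning. *TMLR*, 2023.

B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. *NeurIPS*, 2021.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

A. Schlaginhaufen and M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*, 2024.

U. Syed, M. Bowling, and R. Schapire. Apprenticeship learning using linear programming. *ICML*, 2008.

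G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

L. Viano, Y.-T. Huang, P. Kamalaruban, A. Weller, and V. Cevher. Robust inverse reinforcement learning under transition dynamics mismatch. *NeurIPS*, 2021.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

W. Zhan, B. Huang, A. Huang, N. Jiang, and J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.

L. Zhao, M. Wang, and Y. Bai. Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. *ICML*, 2024.

B. Ziebart. *Modeling purposeful adaptive behavior with the principle of maximum causal entropy*. PhD thesis, Carnegie Mellon University, 2010.

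## A Proofs

The upper bound rests on a single principle. A capped flow of a true model lies above a flow of the estimated model with almost the same mass, and conversely. Lemma A.4 proves this for the source, and Lemma A.5 for the target.

Throughout, $|\mathcal C|\le1+\log_2T\le\min\{L,K\}$. By the definition of $\mathcal B$,
$$\sum_{x:\,u(x)>0}\frac{\mu(x)}{u(x)}Z_x\le\sum_s\max_aZ_{s,a}\qquad\text{for }\mu\in\mathcal B,\ Z\ge0.\tag{5}$$

### A.1 Facts about flows

**Lemma A.1** (Certificate).

*(i) If $\mu\in\mathcal F(M')$ and $0\le\rho\le\rho_\pi^M$, then $J(\pi)\ge v_0-F(\mu,\rho)$.*

*(ii) For every $\pi$, $F(\rho_\pi^{M'},\rho_\pi^M)\le v_0-J(\pi)+2\Delta(\pi)$.*

*(iii) If $0\le\mu'\le\mu$ and $0\le\rho'\le\rho$, then $F(\mu',\rho')\le F(\mu,\rho)+\kappa|\mu-\mu'|+|\rho-\rho'|$.*

*Proof.* The slack $q(s)=(1-\gamma)d_0(s)+\gamma\mu M'(s)-\mu(s)$ is nonnegative and has mass $(1-\gamma)(1-|\mu|)$. By (1),
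$$\langle\mu,r+c\rangle=v_0-\langle q,V\rangle\ge v_0-\kappa(1-|\mu|).$$
Also $J(\pi)\ge\langle\rho,r\rangle\ge\langle\mu,r\rangle-|(\mu-\rho)_+|$. This proves (i).

For $\mu=\rho_\pi^{M'}$ the slack vanishes, so $\langle\mu,c\rangle=v_0-\langle\mu,r\rangle\le v_0-J(\pi)+\Delta(\pi)$. The discrepancy term equals $\Delta(\pi)$, which proves (ii). Part (iii) follows from $c\ge0$ and the triangle inequality. □

**Lemma A.2** (Repair). *Let $Q$ be substochastic. Let $\mu\ge0$ and $b\ge0$ satisfy*
$$\mu(s)\le(1-\gamma)d_0(s)+\gamma\mu Q(s)+b(s)\quad\text{for all }s.$$
*Then there is $\nu\in\mathcal F(Q)$ with $\nu\le\mu$, $\nu\le\rho^Q_{\pi_\mu}$ and $\langle\mu-\nu,\,1-\gamma Q\mathbf 1\rangle\le|b|$.*

*Proof.* Let $\sigma(a|s)$ be $\mu(s,a)$ divided by the displayed right side, with $0/0=0$. Then $\sigma\le\pi_\mu$. For $h\ge0$, the equation
$$\omega(s,a)=\sigma(a|s)\big[h(s)+\gamma\omega Q(s)\big]$$
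has a unique solution $\omega[h]$, given by a Neumann series. It is nonnegative, linear in $h$, and increasing in $\sigma$ and $Q$.

We have $\mu=\omega[(1-\gamma)d_0+b]$. Take $\nu=\omega[(1-\gamma)d_0]$. It is a flow and lies below both $\mu$ and $\rho^Q_{\pi_\mu}$. Summing the equation for $\mu-\nu=\omega[b]$ over all pairs gives the last claim. □

### A.2 The source domain

**Lemma A.3** (Counts). *With probability at least $1-\delta/8$, the following hold for every $C\in\mathcal C$.*

*(i) If $\mu\in\mathcal B$ and $|\mu|\le1$, then $|\widehat F(\mu,\rho)-F(\mu,\rho)|\le\kappa\xi$.*

*(ii) Let $P$ be stochastic. If $\mu\in\mathcal F(P)$ uses at most one action per state and $\mu\le C\rho_{\exp}$, then some $\nu\in\mathcal F(P)\cap\mathcal B$ satisfies $\nu\le\mu$ and $|\mu-\nu|\le3\xi$.*

*Proof.* The Bernoulli divergence satisfies $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$. Chernoff's bound therefore gives
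$$\Big|\sqrt{n(y)}-\sqrt{N\rho_{\exp}(y)}\Big|\le\sqrt L$$
for all states and pairs $y$, except with probability $4SAe^{-L}\le\delta/8$.

A pair has $u(x)>0$ exactly when $n(x)\ge n_{\min}:=N\xi/(HCS)$. Since $\xi\ge\xi^2$, we have $n_{\min}\ge16L$. Whenever $n(y)\ge16L$,
$$N\rho_{\exp}(y)\le2n(y),\qquad\Big|\log\frac{N\rho_{\exp}(y)}{n(y)}\Big|\le3\sqrt{\frac{L}{n(y)}}.$$

(i) Where $u>0$, it follows that $|\widehat c(x)-c(x)|\le6\eta\sqrt{L/n(x)}$. By (5), $\sum_x\mu(x)/n(x)\le2CS/N$. Cauchy–Schwarz bounds the error by $6\eta\sqrt{2CSL/N}$. This is at most $\kappa\xi$, because $\eta\le\kappa/\log2$.

(ii) If $u(x)>0$, then $\mu(x)\le C\rho_{\exp}(x)\le u(x)$. If $u(x)=0$, then $N\rho_{\exp}(x)\le2n(x)+2L\le3n_{\min}$, so $\mu(x)\le3\xi/(HS)$. Let $\mu_0$ be the restriction of $\mu$ to the latter pairs. Then $|\mu_0|\le3\xi/H$ and $\mu-\mu_0\in\mathcal B$. Apply Lemma A.2 to $\mu-\mu_0$, with kernel $P$ and $b=\gamma\mu_0P$. The total loss of mass is at most $(1+\gamma H)|\mu_0|=H|\mu_0|\le3\xi$. □

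A direct use of Lemma A.2 in the source would lose an extra factor $\sqrt H$. We avoid this by transforming a dual solution exponentially.

**Lemma A.4** (Source flows). *With probability at least $1-\delta/4$, the following holds for every $C\in\mathcal C$ and for $(P,Q)$ equal to $(M',\widehat M')$ in either order. For each $\mu\in\mathcal F(P)\cap\mathcal B$, some $\nu\in\mathcal F(Q)$ satisfies $\nu\le\mu$ and $|\mu-\nu|\le2\xi$.*

*Proof.* For $g\in[0,1]$, put $\phi(g)=(e^{\xi g}-1)/(\xi e^\xi)$. This function is increasing, convex and 1-Lipschitz, with $\phi(0)=0$ and $g-\xi\le\phi(g)\le g$. For $G\in[0,1]^S$, define
$$t_G(x)=\big(\phi(QG(x))-P[\phi\circ G](x)\big)_+.$$

*Step 1: duality.* Let $\nu$ have the largest mass among flows of $Q$ below $\mu$. Linear programming duality gives
$$(1-\gamma)|\nu|=\min_{U\ge0}\Big\{(1-\gamma)\langle d_0,U\rangle+\big\langle\mu,(1-\gamma+\gamma QU-U)_+\big\rangle\Big\}.$$
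Replacing $U$ by $\min\{U,1\}$ does not increase the objective. Choose a minimizer $U\in[0,1]^S$ and set $G=1-U$. Since $Q$ is stochastic, the positive part equals $(G-\gamma QG)_+$. The properties of $\phi$ give, at every pair,
$$\phi(G)\le(G-\gamma QG)_++\gamma\phi(QG)\le(G-\gamma QG)_++t_G+\gamma P[\phi\circ G].\tag{6}$$

Put $U'=1-\phi\circ G$, so that $0\le U'\le U+\xi$. The flow constraints for $\mu$ give $\langle\mu,U'-\gamma PU'\rangle\le(1-\gamma)\langle d_0,U'\rangle$. Rearranging and using (6),
$$(1-\gamma)|\mu|\le(1-\gamma)\langle d_0,U'\rangle+\big\langle\mu,\phi\circ G-\gamma P[\phi\circ G]\big\rangle\le(1-\gamma)(|\nu|+\xi)+\langle\mu,t_G\rangle.$$
Thus
$$|\mu-\nu|\le\xi+H\langle\mu,t_G\rangle.\tag{7}$$

*Step 2: one pair.* Condition on the demonstrated pairs and fix $G$. The variables $Z_x=\xi\,n(x)\,t_G(x)$ are independent. We claim that $\Pr(Z_x>z)\le e^{-z/2}$ for $z\ge0$. We may assume $n(x)>0$.

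Suppose $Q=\widehat M'$, and put $g_0=\xi^{-1}\log M'[e^{\xi G}](x)$. Then $\phi(g_0)=M'[\phi\circ G](x)$, so $t_G(x)\le(\widehat M'G(x)-g_0)_+$. Since $\mathbb E\exp\{\xi n(x)(\widehat M'G(x)-g_0)\}=1$, Markov's inequality proves the claim.

Suppose $Q=M'$, and put $y_i=\xi(G(s_i')-M'G(x))$ for the successors $s_i'$ observed at $x$. Then $Z_x\le(\sum_i(1-e^{y_i}))_+$. The $y_i$ are independent, have mean zero and are at most $1/2$. The function $y\mapsto\exp\{(1-e^y)/2\}$ is concave for $y\le\log2$, so its expectation at $y_i$ is at most one. Markov's inequality again proves the claim.

*Step 3: uniformity.* The claim gives $\mathbb Ee^{Z_x/4}\le2$. For any choice of one action $a_s$ per state,
$$\Pr\Big(\sum_sZ_{s,a_s}>4SL\Big)\le2^Se^{-SL}.$$
Take a union bound over these choices, both orders, all $C\in\mathcal C$, and all $G$ with coordinates that are multiples of $1/(HN)$. The failure probability is at most $2|\mathcal C|(4AHNe^{-L})^S\le\delta/4$.

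Rounding an arbitrary $G$ down to this grid changes $t_G$ by at most $2/(HN)$. On the good event, (5) gives
$$H\langle\mu,t_G\rangle\le\frac{2HC}{N\xi}\cdot4SL+\frac2N\le\xi.$$
Substituting into (7) finishes the proof. □

### A.3 The target domain

**Lemma A.5** (Target flows). *With probability at least $1-\delta/4$, the following hold for every $C\in\mathcal C$.*

*(i) For each $\rho\in\mathcal F(\widehat Q)\cap\mathcal B$, there is $\nu\ge0$ with $\nu\le\rho$, $\nu\le\rho^M_{\pi_\rho}$ and $|\rho-\nu|\le2\xi$.*

*(ii) For each $\rho\in\mathcal F(M)\cap\mathcal B$, there is $\nu\in\mathcal F(\widehat Q)$ with $\nu\le\rho$ and $|\rho-\nu|\le8\xi$.*

*Proof.* Condition on the demonstrations.

*Step 1: concentration.* By Markov's inequality, the total number of target transitions is at most $\bar m=8HK/\delta$, except with probability $\delta/8$.

For each level and pair, draw an independent sequence of successors in advance, and reveal them as the pair is visited. Fix $U\in\{0,1\}^S$. Let $\bar U_{x,m}$ be the average of $U$ over the first $m$ successors of $x$, and put
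$$Z_x=\max_{1\le m\le\bar m}m\big(\bar U_{x,m}-MU(x)\big)^2.$$
By Hoeffding's inequality, each term in the maximum exceeds $z$ with probability at most $2e^{-2z}$. Hence $\mathbb Ee^{Z_x}\le3\bar m$. The $Z_x$ are independent. A union bound over levels, $U$ and one action per state gives
$$\sum_s\max_a\,m_k(s,a)\big((\widehat M_k-M)U(s,a)\big)^2\le4SL\quad\text{for all }k,U.\tag{8}$$
The additional failure probability is at most $|\mathcal C|(6A\bar m)^Se^{-4SL}\le\delta/32$.

*Step 2: comparing the models with escape.* Let $P_k=(1-\beta_k)M$, and let $(P,Q)$ be $(P_k,Q_k)$ in either order. We claim that for each $\mu\in\mathcal F(P)\cap\mathcal B$ there is $\nu\in\mathcal F(Q)$ with
$$\nu\le\mu,\qquad\nu\le\rho^Q_{\pi_\mu},\qquad\max\{|\mu-\nu|,\,W_k(\mu-\nu)\}\le\frac{W_k(\mu)+\xi}{2}.\tag{9}$$

Apply Lemma A.2 with $b=\gamma(\mu P-\mu Q)_+$. Since $1-\gamma Q\mathbf 1=1-\gamma+\gamma\beta_k\ge\max\{1-\gamma,\beta_k\}$, the maximum in (9) is at most $H|b|$.

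Let $U$ be the indicator of the support of $b$. Then
$$|b|\le\sum_{x:\,\beta_k(x)<1}\mu(x)\,\big|(\widehat M_k-M)U(x)\big|.$$
If $u(x)>0$, then $\lambda u(x)\ge1$. So every contributing pair has $m_k(x)\ge1$ and $u(x)/m_k(x)=\beta_k(x)/\lambda$. Cauchy–Schwarz, (5) and (8) give
$$H|b|\le H\sqrt{\langle\mu,\beta_k\rangle/\lambda}\,\sqrt{4SL}=\sqrt{W_k(\mu)\,\xi}.$$
This proves (9).

*Step 3: the escape probability becomes small.* Let $v_k(x)$ count the visits to $x$ in episode $k$, and put $Y_k=\min\{1,\sum_xv_k(x)\beta_k(x)\}$. Imagine tossing a coin with bias $\beta_k(x)$ at every visit to $x$. The probability of at least one head in the episode is $W_k(\rho^{P_k}_{\pi_{\mu_k}})$, and it is at most $\mathbb E[Y_k\mid\text{past}]$. Applying (9) to $\mu_k$ gives
$$\mathbb E[Y_k\mid\text{past}]\ge\big(W_k(\mu_k)-\xi\big)/2.\tag{10}$$

For integers $m,v\ge0$,
$$\min\Big\{1,\frac{v}{\max\{m,1\}}\Big\}\le3\log\frac{m+v+1}{m+1}.$$
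Each $\lambda u(x)$ is either zero or at least one, and $|u|\le2C$. Telescoping therefore gives
$$\sum_kY_k\le3\lambda|u|\log(1+\bar m)\le24HCSL^2/\xi.$$

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_k(\frac12\mathbb E[Y_k\mid\text{past}]-Y_k)$ is a supermartingale. Except with probability $|\mathcal C|e^{-L}\le\delta/32$, every level satisfies
$$\sum_k\mathbb E[Y_k\mid\text{past}]\le2\sum_kY_k+2L\le50HCSL^2/\xi.$$
Each level has at least $K/(2L)$ episodes. By (10),
$$\min_kW_k(\mu_k)\le\xi+\frac{200HCSL^3}{K\xi}\le2\xi.$$

*Step 4: conclusion.* Let $k$ be the selected index, so that $W_k\le2\xi$ on $\mathcal F(Q_k)\cap\mathcal B$. Part (i) follows from (9) and $P_k\le M$.

For (ii), apply Lemma A.2 to $\rho$ with kernel $P_k$ and $b=\gamma(\beta_k\rho)M$. It gives a flow $\rho'\le\rho$ of $P_k$ with
$$\langle\rho-\rho',1-\gamma+\gamma\beta_k\rangle\le\gamma\langle\rho,\beta_k\rangle.$$
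Rearranging gives $|\rho-\rho'|\le W_k(\rho')$. Now apply (9) to $\rho'$ to obtain $\nu\in\mathcal F(Q_k)\cap\mathcal B$. Since $2\xi\ge W_k(\nu)\ge(W_k(\rho')-\xi)/2$, we have $W_k(\rho')\le5\xi$. Thus $|\rho-\nu|\le5\xi+3\xi$. □

### A.4 Proof of Theorem 4.1

Work on the events of Lemmas A.3–A.5. Together they have probability at least $1-\delta$.

*Every level gives a valid certificate.* Let $(\widehat\mu,\widehat\rho)$ be the minimizer at level $C$. Lemma A.4 gives a flow $\mu\le\widehat\mu$ of $M'$. Lemma A.5(i) gives $\rho\le\widehat\rho$ with $\rho\le\rho^M_{\widehat\pi_C}$. Each loses at most $2\xi_C$ of mass. By Lemma A.1(i), (iii) and Lemma A.3(i),
$$J(\widehat\pi_C)\ge v_0-F(\mu,\rho)\ge v_0-\widehat F_C-5\kappa\xi_C.\tag{11}$$

*One level gives a good certificate.* Fix a deterministic $\pi$ with $C(\pi)<\infty$. Since $C(\pi)\ge1$, there is $C\in\{1,2,4,\dots\}$ with $C(\pi)\le C<2C(\pi)$. If $\xi_C>1/2$, the right side of (3) exceeds one and there is nothing to prove.

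Otherwise, apply Lemma A.3(ii) to both $\rho_\pi^{M'}$ and $\rho_\pi^M$. Then apply Lemma A.4 to the first result and Lemma A.5(ii) to the second. This produces a feasible pair at level $C$. It lies below $(\rho_\pi^{M'},\rho_\pi^M)$, with mass losses at most $5\xi_C$ and $11\xi_C$. By Lemma A.1(ii), (iii) and Lemma A.3(i),
$$\widehat F_C\le v_0-J(\pi)+2\Delta(\pi)+17\kappa\xi_C.\tag{12}$$
The algorithm selects the level that maximizes the right side of (11). Hence
$$J(\pi)-J(\widehat\pi)\le2\Delta(\pi)+22\kappa\xi_C.$$
Since $22\cdot15\sqrt2<500$, this proves (3).

*The KL bound.* Draw an independent time $\theta$ with $\Pr(\theta=t)=(1-\gamma)\gamma^t$. Let $\mathbb P$ and $\mathbb P'$ be the laws of $(x_0,\dots,x_\theta)$ under $\pi$ in the target and the source. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P')=\gamma H\varepsilon(\pi)$. The two laws of $x_\theta$ are the two occupancies. By Pinsker's inequality,
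$$\Delta(\pi)\le\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{H\varepsilon(\pi)/2}.\qquad\square$$

*Proof of Remark 4.2.* Run $\pi$ in the target, and quit as soon as the target-to-source likelihood ratio of the history exceeds two. The resulting flow $\rho\in\mathcal F(M)$ satisfies $\rho\le\rho_\pi^M$ and $\rho\le2\rho_\pi^{M'}$.

Let $E$ be the event of quitting by time $\theta$. Then $\mathbb P'(E)\le\mathbb P(E)/2$, so
$$1-|\rho|=\mathbb P(E)\le2\,\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{2H\varepsilon(\pi)}.$$
Use $\rho$ in place of $\rho_\pi^M$ when constructing the feasible pair for (12). By Lemma A.1(iii), this adds at most $1-|\rho|$. □

### A.5 Proof of Theorem 4.2

In part (a), $\gamma\ge2/3$. Put $p=(1-\gamma)/\gamma$, so that $p\le1/2$ and $p\le3/(2H)$. Unused states are unreachable. All the instances satisfy the support condition of Liu et al. (2023): $M(s'|x)>0$ implies $M'(s'|x)>0$.

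**The discrepancy term.** The initial state has reward zero and two actions, $+$ and $-$. Both exit with probability $p$ and otherwise stay. An exit leads to one of two absorbing states $y_+,y_-$, each with one action.

In the source, the two exits are equally likely. In the target, action $\pm$ exits to $y_\pm$ with conditional probability $(1+\zeta)/2$, where $\zeta=\min\{1,\sqrt{\varepsilon/p}\}$. The reward is the indicator of either $y_+$ or $y_-$.

The expert is uniform under both rewards, so the data have the same law. Bounding KL by $\chi^2$ gives $\varepsilon^*\le p\zeta^2\le\varepsilon$. The absorbing states have total occupancy $1/2$, and $C^*\le2$. The optimal return is $(1+\zeta)/4$, whereas every policy has return $1/4$ on average over the two rewards. Hence $\mathfrak R\ge\zeta/4$.

**The demonstration term.** There are $k=S-1$ decision states, on which $d_0$ is uniform, and one absorbing sink with reward zero. Every state has $A'=\lfloor2C/3\rfloor$ actions. Decision state $i$ has one good action $a_i\in\{1,2\}$, drawn independently and uniformly. The good action has reward $1$ and the others have reward $1-\zeta$, where
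$$\zeta=\min\Big\{\tfrac14,\sqrt{kA'/(32pN)}\Big\}.$$
In the target, every action exits to the sink with probability $p$ and otherwise stays. In the source, good actions do the same, and the others exit with probability $p'=(1-2\zeta)p$.

Equation (1) holds for the uniform expert, with $V=H\eta\log A'$ at the sink and $V=H/2+H\eta\log A'$ elsewhere. The policy $\pi^*$ takes the good actions, so $\varepsilon^*=0$. Its occupancy is $1/2$ on the sink and $1/(2k)$ on each decision state. The expert's occupancy is at least $1/3$ on the sink and at least $1/(2k)$ on each decision state. Hence $C^*\le3A'/2\le C$.

Neither $M$ nor $\rho_{\exp}$ depends on the good actions. Changing one $a_i$ changes the law of the data by a KL divergence of at most
$$\frac{N}{kA'}\big[\mathrm{kl}(p,p')+\mathrm{kl}(p',p)\big]\le\frac{N}{kA'}\cdot\frac{(p-p')^2}{p'(1-p)}\le\frac{16Np\zeta^2}{kA'}\le\frac12.$$
Pinsker's inequality gives $\mathbb E\,\widehat\pi(a_i|i)\le3/4$. The regret equals $\frac{\zeta}{2k}\sum_i(1-\widehat\pi(a_i|i))$, so $\mathfrak R\ge\zeta/8$.

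**The interaction term.** Let $A'$ be the largest integer with $10A'\log A'\le CH$. Then $A'\ge2$ and $A'=\Omega(CH/\log(CH))$. Put $q=1/(2\log A')<1$.

There are $k=S-2$ decision states, on which $d_0$ is uniform, each with $A'$ actions. Two further states $y_0,y_1$ have the actions *stay* and *return*. The action *stay* is a self-loop in both domains.

- In the source, every decision action leads uniformly to $y_0$ or $y_1$. The action *return* leads to a uniform decision state with probability $q$ and otherwise stays.
- In the target, $y_0$ and $y_1$ are absorbing. At each decision state $i$, one good action $a_i$ leads to $y_1$ with probability $1/2$. The other actions do so with probability $1/2-\zeta$. All remaining probability goes to $y_0$.

The $a_i$ are independent and uniform, and $\zeta=\min\{1/4,\sqrt{kA'/(32K)}\}$.

Let the expert be uniform at decision states. Let it choose *stay* with probability $1/2$ at $y_0$ and $3/4$ at $y_1$. Put $V=H$ at $y_0,y_1$ and $V=H+\eta\log A'$ elsewhere, and define $r$ by (1). Then $r=1$ at decision states, and
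$$r(y_j,\text{stay})=1+\eta\log\pi_{\exp}(\text{stay}|y_j),\qquad r(y_j,\text{return})=1-\tfrac{\gamma\eta}{2}+\eta\log\pi_{\exp}(\text{return}|y_j).$$
These values lie in $[0,1]$ for $\eta\le1/2$. The optimal target policy takes the good action and then stays, so $\varepsilon^*=0$.

To check coverage, let $D$ be the expert's total occupancy of the decision states, and let $Y_j$ be its occupancy of $y_j$. The flow equations are
$$D=1-\gamma+\gamma q\Big(\frac{Y_0}{2}+\frac{Y_1}{4}\Big),\qquad Y_j\big[1-\gamma+\gamma q\,\pi_{\exp}(\text{return}|y_j)\big]=\frac{\gamma D}{2}.$$
The first gives $D\ge q(1-D)/4$, so $D\ge q/5$. The second gives $Y_0+Y_1\ge2/5$ and $Y_0\le Y_1\le2Y_0$. Hence $\rho_{\exp}(y_j,\text{stay})\ge1/15$. The policy $\pi^*$ puts mass $1/(Hk)$ on each good pair and at most $1/2$ on each $y_j$. Therefore
$$C^*\le\max\{5A'/(qH),\,15/2\}\le C.$$

The demonstrations do not depend on the good actions. Each target episode visits exactly one decision state, chosen uniformly. Fix $i$ and the other good actions, and use as a reference the target in which all actions at $i$ are bad. Since $\mathrm{kl}(1/2-\zeta,1/2)\le4\zeta^2$, the KL divergence from the reference law of the data, averaged over $a_i$, is at most $4\zeta^2K/(kA')$. Pinsker's inequality gives
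$$\mathbb E\,\widehat\pi(a_i|i)\le\frac1{A'}+\sqrt{\frac{2\zeta^2K}{kA'}}\le\frac34.$$
A bad action loses at least $\gamma\zeta\eta\log(3/2)$. Thus $\mathfrak R\ge\gamma\zeta\eta\log(3/2)/4$. This completes part (a).

**The factor two.** The initial state has two actions with reward zero. All other states are absorbing and have one action. In both domains, action 1 leads to a state with reward $1/2-\zeta$, where $0<\zeta<1/4$. Action 2 leads to $(y_+,y_-)$ with probabilities $(1/2,1/2)$ in the source and $(3/4,1/4)$ in the target. One of $y_+,y_-$ has reward one and the other has reward zero. The data have the same law in both cases.

If $y_-$ is rewarded, action 1 is optimal and $\Delta(\pi^*)=0$. The learner must therefore choose action 1 with probability tending to one. If $y_+$ is rewarded, this choice has regret $\gamma(1/4+\zeta)$, whereas $\Delta(\pi^*)=\gamma/4$. Letting $\zeta\uparrow1/4$ proves (b). □

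### A.6 Proofs for Section 5

*Proof of Proposition 5.1.* The initial state has actions $a_0,a_1,a_2$, with rewards $1,0,1/4$. The absorbing states $g,g',z$ have one action each and rewards $1,1,0$. In both domains, $a_1$ leads to $g$ and $a_2$ leads to $g'$. In the target, $a_0$ leads to $z$. In the source, it leads to $z$ with probability $e^{-1/\eta}$ and otherwise to $g$.

The target returns are $1/2,1/2,5/8$. So $a_2$ is optimal, $\varepsilon^*=0$ and $C^*<\infty$.

As $\eta\to0$, the quantity $-\eta\log\rho_{\exp}$ tends to $0,1,3/4$ at the three initial pairs, and to $0,3/4,1$ at $g,g',z$. For a policy with action probabilities $(p_0,p_1,p_2)$, it follows that
$$\eta\,\mathrm{KL}(\rho_\pi^M\|\rho_{\exp})\to\tfrac12+\tfrac{p_2}{4}$$
uniformly in the policy. The regularizer is nonnegative and vanishes for the policy $a_1$. Comparison with this policy shows that every minimizer has $p_2\to0$, uniformly in $w$. Its regret $(1-p_2)/8$ tends to $1/8$. □

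**Lemma A.6.** *Fix $\tau\in(0,1/100)$. For large $k$, there are an integer $n_0=\Theta_\tau(k/\log k)$, independent random distributions $p,q$ on $[k]$ with full support, and a random set $B\subseteq[k]$, with the following properties.*

*(i) With probability $1-o(1/k)$, all $p_i\ge(1-\tau)/k$, $|B|\le\tau k$ and $q(B)\ge1-\tau$.*

*(ii) The marginal laws of $n_0$ samples from $p$ and of $n_0$ samples from $q$ are within total variation $o(1/k)$.*

*Proof.* Put $m=\lceil3\log k\rceil$, and let $R$ be a large constant depending on $\tau$. Take the nodes
$$(z_0,\dots,z_{m+2})=(0,\ 1,\ R,\ R^2,\ 4R^2,\ \dots,\ m^2R^2),$$
with weights $w_0=1$ and $w_j=\prod_{i\ne0,j}z_i/|z_i-z_j|$ for $j\ge1$. The divided difference formula gives $\sum_j(-1)^jw_jf(z_j)=0$ for every polynomial $f$ of degree at most $m+1$. Normalizing the odd and the even weights therefore defines random variables $X$ and $Y$, respectively, whose first $m+1$ moments agree.

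We have $w_1=\prod_{i\ge2}(1-1/z_i)^{-1}=1+O(1/R)$. At the node $z=l^2R^2$, the weight is
$$\frac1{z-1}\cdot\frac{R}{z-R}\cdot\frac{2(m!)^2}{(m-l)!\,(m+l)!}\le\frac{8R}{z^2}.$$
Thus $\sum_{j\ge3}w_jz_j=O(1/R)$. Uniformly in $m$,
$$X\ge1,\qquad\mathbb EX=\mathbb EY=1+O(1/R),\qquad\Pr(Y>0)=O(1/R).$$

Draw $k$ independent copies of each variable. Let $p^\circ$ and $q^\circ$ be proportional to $(X_i)$ and $(Y_i)$, with $q^\circ$ uniform if all $Y_i$ vanish. Put $B=\{i:Y_i>0\}$. The variables are bounded by $\Lambda=m^2R^2$. For $R$ large enough, Hoeffding's inequality shows that with probability $1-o(1/k)$,
$$\textstyle\sum_iX_i\le k/(1-\tau),\qquad\sum_iY_i\ge k/2,\qquad|B|\le\tau k.$$
Obtain $p,q$ by mixing $p^\circ,q^\circ$ with weight $\tau$ on the uniform distribution. This gives (i).

Put $t=m/(2e^2\Lambda)$. Expand the Poisson probabilities in powers of the rate and cancel the matching moments. The laws of $\mathrm{Poi}(tX)$ and $\mathrm{Poi}(tY)$ then have $\ell_1$ distance at most
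$$\sum_{j>m}\frac{(2t\Lambda)^j}{j!}\le\sum_{j>m}e^{-j}\le k^{-3}.$$
So the two vectors of $k$ Poisson counts are within total variation $k^{-2}$. In both cases the total count is at least $n_0=\lfloor tk/4\rfloor$ with probability $1-o(1/k)$.

Given the rates and the total count, a random ordering of the counted symbols is an i.i.d. sample from $p^\circ$ or $q^\circ$. Keep the first $n_0$ symbols, and replace each by a uniform symbol with probability $\tau$. Data processing gives (ii). □

*Proof of Theorem 5.2.* Let $S=2k$. There are $k$ decision states with two actions each, on which $d_0$ is uniform. There are $k$ absorbing states with one action each. In the target, every decision pair leads to a uniform absorbing state. In all the instances below, the expert is uniform.

A demonstration can be simulated from a uniform decision pair and its source successor. With probability $1/2$, report that transition. Otherwise, report the successor's self-loop. For small $c_\tau$, Chernoff's bound shows that no decision pair is drawn more than $n_0$ times, except with probability $o(1)$.

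(a) Let $r=0$. Under the first prior, the source rows at the $2k$ decision pairs are independent copies of $p$. Under the second, they are independent copies of $q$. By Lemma A.6(ii), the two laws of the data are within total variation $o(1)$.

With probability $1-o(1)$, Lemma A.6(i) holds for every row. Every policy then has $\varepsilon(\pi)\le-\frac12\log(1-\tau)\le\tau$ under the first prior. Under the second, data processing through the indicator of $B$ gives
$$\varepsilon(\pi)\ge\tfrac12\big[(1-\tau)\log(1/\tau)-\log2\big]\ge1.$$
So the two worst-case error probabilities of any test sum to at least $1-o(1)$.

(b) Draw a single triple $(p,q,B)$. At each decision state, independently assign $p$ to a uniformly chosen good action and $q$ to the other action. Give absorbing state $i$ the reward $\mathbf 1\{i\in B\}$. Give a decision pair $x$ the reward $1-M'(B|x)$. Then $r+\gamma M'V=1$ at every decision pair, so the expert is uniform.

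On the event of Lemma A.6(i), $p(B)\le1-(1-\tau)^2\le2\tau$. The reward of the good action therefore exceeds that of the other by $q(B)-p(B)\ge1-3\tau$. So $\pi^*$ takes the good actions, and $\varepsilon^*\le\tau$ and $\Delta(\pi^*)\le\tau$. The coverage ratio is two at the decision pairs. Absorbing state $i$ has expert occupancy at least $p_i/4$, so $C^*\le4$.

By Lemma A.6(ii) and the independence of $p$ and $q$, exchanging the two actions at $s$ changes the law of the demonstrations starting at $s$ by $o(1)$ in total variation. A learner that uses only those demonstrations chooses the bad action with probability at least $1/2-o(1)$. This remains true after conditioning on the event of Lemma A.6(i). Its average regret is at least
$$\tfrac12(1-3\tau)\big(\tfrac12-o(1)\big)>\tfrac15$$
for large $k$. Some instance in the family therefore has expected regret at least $1/5$. □
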